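# Containment of LAV Schema Mappings Is Undecidable for Every Fixed Positive Number of Query Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** One schema mapping is contained in another if every certain answer under the first is also a certain answer under the second. For mappings given by LAV TGDs, Calì and Torlone decide containment with respect to conjunctive queries when the chase of some "dummy" instances is finite, and they ask about more expressive queries. In this paper we study how far their result extends to queries with inequalities. For each fixed $k\ge1$, containment is undecidable with respect to conjunctive queries with at most $k$ inequalities, and with respect to unions of such queries. This holds even if the left-hand mapping is fixed, both mappings have the same finite chase on every source instance, and containment holds for $k-1$ inequalities. With any number of inequalities but no unions, containment and equivalence are undecidable. With any number of inequalities and unions, containment is decidable again, for all LAV mappings. The lower bounds use recursive target TGDs with repeated body variables, and we show that the repetitions are necessary. The results hold both for finite and for unrestricted solutions.

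## 1 Introduction

In data exchange [5], a *schema mapping* specifies how to translate a source database into a target one. It consists of source-to-target and target dependencies. Since many target databases usually satisfy the specification, a query returns its *certain answers*, those common to all of them. A mapping can be replaced by a simpler one provided that the certain answers do not change.

For example, take a source relation $\mathit{employee}(\mathit{Name},\mathit{Director})$ and a target relation $\mathit{approval}(\mathit{Name},\mathit{Approver},\mathit{Director})$. The following tuple-generating dependency (TGD) says that somebody approves the expenses of each employee:
$$\mathit{employee}(X,Y)\to\exists Z\,\mathit{approval}(X,Z,Y).$$
A target TGD may add that those who approve their own expenses also need the approval of their director:
$$\mathit{approval}(X,X,Y)\to \mathit{approval}(X,Y,Y).$$
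Both TGDs are *LAV*, that is, they have one atom in the body. The chase invents a null for $Z$, so it never applies the second TGD, which is therefore redundant for conjunctive queries. Now ask who is approved by somebody else: $\exists Y,Z\,(\mathit{approval}(X,Z,Y)\wedge X\ne Z)$. On the source $\{\mathit{employee}(\mathit{john},\mathit{mary})\}$, the answer $\mathit{john}$ is certain with the second TGD, but not without it.

Can such effects be detected by an algorithm? More precisely, given two LAV mappings $M,M'$ and a class of queries with inequalities, we want to decide whether every certain answer under $M$ is certain under $M'$. Inequalities are a standard extension of conjunctive queries in data exchange, and their number is known to matter. Under weakly acyclic TGDs, one inequality per disjunct admits query answering in polynomial time in the data [5], whereas two can make it coNP-hard [9].

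Equivalence with respect to conjunctive queries was introduced by Fagin et al. [6]. It is undecidable with full target TGDs [6], and with target keys [11]. For LAV mappings, Calì and Torlone [4] reduce containment to homomorphism tests on single-fact *dummy instances*. They obtain decidability when these have a finite chase under $M$, and their fourth open problem concerns richer query classes.

The closest lower bound is due to Jung, Lutz and Marcinkowski [8]. They show that conservative extensions are undecidable for single-body-atom TGDs when some predicates are hidden from the queries. In the setting of [4], and here, queries may use every target predicate. Botoeva et al. [3] found that unions can restore the decidability of query entailment between $\mathcal{ALC}$ knowledge bases, whose axioms, unlike TGDs, may be disjunctive. We know of no earlier results on containment of schema mappings for queries with inequalities.

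In this paper we show that decidability is lost with the first inequality, and that it returns when both unions and unboundedly many inequalities are allowed.

| Queries | Containment of LAV mappings |
|---|---|
| No inequalities | Decidable if the dummy instances have a finite chase [4] |
| At most $k$ inequalities per disjunct, $k\ge1$ fixed, with or without unions | Undecidable (Theorem 1) |
| Any number of inequalities, no unions | Undecidable, as is equivalence (Theorem 2) |
| Any number of inequalities, with unions | Decidable (Theorem 3) |

The mappings in both lower bounds satisfy the finiteness hypothesis of [4]. Their target TGDs are recursive, but the chase never applies any of them.

Answering a query with one inequality is already undecidable for lightweight ontologies [7], but this does not explain our results. The queries that separate our mappings have only *guarded* inequalities, for which certain answers are computable. Moreover, containment is decidable precisely for the largest class in the table.

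Section 2 fixes the terminology. Section 3 gives the construction, the two lower bounds and the decision procedure. Section 4 lists some open problems.

## 2 Preliminaries

### 2.1 Basics

An *instance* is a finite or countable set of facts, whose values are constants and labelled nulls. A *homomorphism* between instances preserves facts and fixes constants. We rename nulls when necessary, so that fresh ones are always available.

A *LAV TGD* is a constant-free sentence $r(\bar X)\to\exists\bar Y\,\psi$, where $\psi$ is a conjunction of atoms and the remaining variables are universally quantified. As in [4], the body $r(\bar X)$ may repeat variables. We identify a conjunction of facts with the corresponding set.

A *conjunctive query with inequalities* is an existentially quantified conjunction of atoms and inequalities $U\ne V$ between variables, in which every variable occurs in an atom. Free variables are the answer variables. An inequality is *guarded* if some atom of the query contains both its variables. An inequality holds between any two distinct values of an instance.

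**Definition 1.** $\mathsf{CQ}_k$ is the class of conjunctive queries with at most $k$ inequalities. $\mathsf{GCQ}_k$ is its subclass in which all inequalities are guarded. $\mathsf{UCQ}_k$ is the class of finite unions of queries in $\mathsf{CQ}_k$. In $\mathsf{CQ}_\infty$ and $\mathsf{UCQ}_\infty$ the number of inequalities is not bounded.

The *guarded negation fragment* GNFO consists of the formulas built from atoms and equalities by $\wedge$, $\vee$, $\exists$ and negations $\alpha\wedge\neg\varphi$, where $\alpha$ is an atom or equality containing all free variables of $\varphi$. Its extension GNFP adds least fixed points whose defining formulas are guarded by atoms. We use two results of Bárány, ten Cate and Segoufin [2], in the form stated in [1, Section 2].

- **(F1)** Satisfiability of GNFO is decidable, and every satisfiable GNFO sentence has a finite model.
- **(F2)** Finite satisfiability of GNFP, with simultaneous fixed points allowed, is decidable in doubly exponential time.

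LAV TGDs and queries with guarded inequalities are expressible in GNFO.

### 2.2 Schema mappings

A *LAV schema mapping* $M=(\mathbf S,\mathbf T,\Sigma_{st},\Sigma_t)$ has disjoint source and target schemas, a finite set $\Sigma_{st}$ of LAV TGDs from $\mathbf S$ to $\mathbf T$, and a finite set $\Sigma_t$ of LAV TGDs over $\mathbf T$. Source instances are finite and contain only constants. A *solution* for a source instance $I$ is a target instance $J$ such that $I\cup J$ satisfies $\Sigma_{st}\cup\Sigma_t$.

The set $\mathrm{cert}(q,I,M)$ consists of the tuples of constants that are answers to $q$ in every solution for $I$. The *finite semantics* considers only finite solutions, and the *unrestricted semantics* considers all of them. Our statements are asserted for both, unless one is named. By (F1), certain answers to queries with guarded inequalities are computable.

The *chase* of $I$ applies each TGD to each fact matching its body, with fresh nulls for the existential variables. The *dummy instances* of $M$ are the single-fact instances over predicates occurring in bodies of $\Sigma_{st}$, taken up to renaming of constants [4].

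## 3 Containment and Equivalence with Inequalities

### 3.1 Definitions and preliminary results

**Definition 2.** Let $M,M'$ have the same schemas, and let $\mathcal L$ be a class of target queries. We write $M\subseteq_{\mathcal L}M'$ if $\mathrm{cert}(q,I,M)\subseteq\mathrm{cert}(q,I,M')$ for all source instances $I$ and all $q\in\mathcal L$. The mappings are *$\mathcal L$-equivalent* if containment holds in both directions.

The following observation also underlies the dummy instances of [4].

**Lemma 1.** *Under a LAV mapping, if $J_i$ is a solution for $I_i$ for $i=1,\dots,n$, then $\bigcup_i J_i$ is a solution for $\bigcup_i I_i$.*

*Proof.* A match of a body is a single fact. It belongs to some $I_i\cup J_i$, where the head is satisfied. ∎

We reduce from two-counter machines, using the classical device of checking the two counters with separate automata.

A *transition* of a machine is a tuple $(u,i,\mathit{op},u')$. It moves from state $u$ to state $u'$ and applies $\mathit{op}$ to counter $i\in\{1,2\}$. The operation is an increment, a decrement (enabled if the counter is positive), or a zero test (enabled if it is zero). By [10], there is a machine with transition set $\Delta$ and states $u_0\ne u_f$ for which
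$$H=\{N\in\mathbb N : (u_f,0,0)\text{ is reachable from }(u_0,N,0)\}$$
is undecidable. Here we have made the machine empty its counters before halting. We fix this machine and an integer $k\ge1$.

Define a deterministic one-counter automaton $A$ over $\Gamma=\Delta\cup\{\#_3,\dots,\#_{k+1}\}$. Its state set $P$ consists of the pairs $(u,i)$, for machine states $u$ and $i\in\{1,2\}$, together with $s_3,\dots,s_{k+1}$, $f$ and $\bot$. It moves as follows.

- In state $(u,i)$, on a letter $(u,i',\mathit{op},u')$ with $i'\neq i$, it moves to $(u',i)$ and keeps its counter.
- In state $(u,i)$, on a letter $(u,i,\mathit{op},u')$ with $\mathit{op}$ enabled, it moves to $(u',i)$ and applies $\mathit{op}$.
- In state $s_i$, on the letter $\#_i$, it moves to $f$ and keeps its counter.
- In all other cases it moves to $\bot$ and keeps its counter.

We write $\delta(p,a,z)=(p',\eta)$ for these moves. Here $z\in\{0,+\}$ tells whether the counter is zero, and $\eta\in\{-1,0,1\}$ is its change. A configuration $(p,n)$ is *accepting* if $n=0$ and $p\in F=\{(u_f,1),(u_f,2),f\}$.

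For $N\in\mathbb N$ there are $k+1$ *start configurations*:
$$\gamma_1=((u_0,1),N),\qquad\gamma_2=((u_0,2),0),\qquad\gamma_i=(s_i,0)\quad(3\le i\le k+1).$$
Let $L_i$ be the set of words leading from $\gamma_i$ to an accepting configuration. A set of words is a *transversal* if it meets each of $L_1,\dots,L_{k+1}$.

**Lemma 2.** *$L_1\cap L_2\ne\emptyset$ if and only if $N\in H$. Every transversal has at least $k$ words, and one with $k$ words exists if and only if $N\in H$.*

*Proof.* For $i=1,2$, the language $L_i\subseteq\Delta^*$ consists of the transition sequences from $u_0$ to $u_f$ that treat counter $i$ correctly and leave it empty. This gives the first claim. For $i\ge3$ we have $L_i=\{\#_i\}$. A transversal thus contains these $k-1$ words, and one further word suffices exactly when $L_1\cap L_2\ne\emptyset$. ∎

### 3.2 A family of schema mappings

The left-hand mapping will require a path for every word, ending in a node that carries a mark different from a constant $c_0$. The right-hand mapping will provide the configuration graph of $A$, in which accepting configurations carry only the mark $c_0$. A query with $k$ inequalities can insist on a proper mark at $k$ nodes. It will therefore separate the mappings exactly when $k$ words form a transversal.

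The source schema has one predicate $\mathit{src}$, of arity $k+1$. Every target predicate has $k+1$ leading attributes, called *parameters*. In TGDs and queries these always hold the distinct variables $\bar C=C_0,\dots,C_k$, and $r[\bar U]$ abbreviates $r(\bar C,\bar U)$. We use the same abbreviation for facts once a tuple $\bar c$ of parameter values is fixed.

The target predicates are $\mathit{gate}$, $\mathit{root}$, $\mathit{mark}$, $\mathit{test}$, $\mathit{diff}$, $\mathit{next}$, $\mathit{edge}_a$ for $a\in\Gamma$, and $\mathit{pair}$, $\mathit{link}$, $\mathit{hid}$. The last three matter only in Section 3.4. An *$a$-edge* is an $\mathit{edge}_a$ fact, and a *$w$-path* is a sequence of consecutive edges spelling $w$.

**The source-to-target TGD.** All our mappings have the single source-to-target TGD $\mathit{src}(\bar C)\to\exists Z\,\mathrm{Gate}(Z)$, where $\mathrm{Gate}(Z)$ is the conjunction of
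$$\mathit{gate}[Z],\quad \mathit{root}[C_0],\quad \mathit{mark}[C_0,C_0],\quad \mathit{mark}[C_0,Z],\quad \mathit{pair}[C_0,C_0],\quad \mathit{link}[C_0,Z],$$
and of $\mathit{edge}_a[C_0,C_0]$ for all $a\in\Gamma$.

**The mapping $M$.** Its target TGDs are:

- **(L1)** $\mathit{gate}[C_0]\to\exists X,V\ \mathit{root}[X],\mathit{test}[X,V],\mathit{mark}[X,V]$
- **(L2)** $\mathit{test}[X,V]\to\exists (X_a,V_a)_{a\in\Gamma}\ \bigwedge_a\big(\mathit{edge}_a[X,X_a],\mathit{test}[X_a,V_a],\mathit{mark}[X_a,V_a]\big)$
- **(L3)** $\mathit{test}[X,C_0]\to\mathit{mark}[X,C_1]$

**The mappings $M'_N$.** A *level* is a tuple $\bar Y=(Y_{p,j})_{p\in P,\,0\le j\le k}$. It represents one counter value, with $k+1$ *copies* of each configuration. For $z\in\{0,+\}$, let $\mathrm{Lev}_z(\bar Y^{-1},\bar Y^0,\bar Y^1)$ be the conjunction of the following atoms, for all $p\in P$ and $0\le j,j'\le k$:

- **(a)** $\mathit{edge}_a[Y^0_{p,j},Y^\eta_{p',j'}]$, whenever $\delta(p,a,z)=(p',\eta)$;
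- **(b)** $\mathit{diff}[Y^0_{p,j},Y^0_{p,j'}]$, if $j\ne j'$;
- **(c)** $\mathit{mark}[Y^0_{p,j},C_{j'}]$ and $\mathit{test}[Y^0_{p,j},C_{j'}]$, if $j'=0$ or $z=+$ or $p\notin F$.

Since $\mathrm{Lev}_0$ does not use its first argument, we omit that argument.

Given levels $\bar Y_0,\dots,\bar Y_{N+1}$, the copies of a configuration $(p,n)$ are the entries of $\bar Y_n$ with first index $p$. Let $\mathrm{Init}$ be the conjunction of:

- $\mathit{root}[Y]$, for every copy $Y$ of a start configuration;
- $\mathit{diff}[C_j,C_{j'}]$, for all $j\ne j'$;
- $\mathit{link}[C_0,C_1]$ and $\mathit{link}[C_1,C_0]$;
- $\mathit{pair}[Y,Y']$ and $\mathit{hid}[Y,Y']$, where $Y,Y'$ are the copies number $0$ of $\gamma_1,\gamma_2$.

Let $\mathrm{Full}$ be the conjunction of all atoms $r[\bar U]$ with $r\ne\mathit{hid}$ and all variables of $\bar U$ among $\bar C$. The target TGDs of $M'_N$ are:

- **(R1)** $\mathit{gate}[C_0]\to\exists\bar Y_0\dots\bar Y_{N+1}\ \mathrm{Init},\ \mathrm{Lev}_0(\bar Y_0,\bar Y_1),\ \bigwedge_{n=1}^{N}\mathrm{Lev}_+(\bar Y_{n-1},\bar Y_n,\bar Y_{n+1}),\ \mathit{next}[\bar Y_N,\bar Y_{N+1}]$
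- **(R2)** $\mathit{next}[\bar Y,\bar Y']\to\exists\bar Y''\ \mathrm{Lev}_+(\bar Y,\bar Y',\bar Y''),\ \mathit{next}[\bar Y',\bar Y'']$
- **(R3)** $\mathit{diff}[X,X]\to\mathrm{Full}$

Only (R1) depends on $N$. The schemas and $M$ do not.

The chase of a fact $\mathit{src}(\bar c)$ produces $\mathrm{Gate}(z)$ for a fresh null $z$. Since $z\ne c_0$, no target TGD applies. Hence all these mappings have the same finite chase on every source instance. Their target TGDs come into play in solutions that choose $z=c_0$.

**Lemma 3.** *Let $J'$ satisfy (R1) and (R2), and let $\mathit{gate}[c_0]\in J'$ for parameters $\bar c$. There are tuples of values $\ell_0,\ell_1,\dots$ such that $J'$ contains the corresponding instance of $\mathrm{Init}$, as well as $\mathrm{Lev}_0(\ell_0,\ell_1)$ and $\mathrm{Lev}_+(\ell_{n-1},\ell_n,\ell_{n+1})$ for all $n\ge1$.*

*Proof.* Take witnesses for (R1), and then repeatedly for (R2). ∎

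Given such tuples, $\mathrm{Cop}(p,n)$ denotes the set of entries of $\ell_n$ with first index $p$. We again call these the copies of $(p,n)$.

The next lemma provides the solutions on which our separating queries will fail. Let $I_0=\{\mathit{src}(\bar c)\}$, where $c_0,\dots,c_k$ are distinct constants.

**Lemma 4.** *For every $h$ there is a finite solution $J_h$ for $I_0$ under $M'_N$ with the following properties.*

1. *If $\mathit{root}[y]\in J_h$, then $y$ is $c_0$ or a copy of a start configuration. If $\mathit{pair}[y,y']\in J_h$, then either $y=y'=c_0$, or $y,y'$ are copies of $\gamma_1,\gamma_2$.*
2. *Suppose that a $w$-path with $|w|\le h$ leads from $y$ to $y'$, and that $\mathit{mark}[y',v]\in J_h$. If $y=c_0$, or if $y$ is a copy of $\gamma_i$ and $w\in L_i$, then $v=c_0$.*

*Proof.* Let $\ell_0,\dots,\ell_{N+h+1}$ consist of pairwise distinct nulls, and put $\ell_n=\ell_{N+h+1}$ for all larger $n$. Let $J_h$ consist of $\mathrm{Gate}(c_0)$, the facts listed in Lemma 3, and $\mathit{next}[\ell_n,\ell_{n+1}]$ for $n\ge0$. This instance is finite and satisfies (R1) and (R2). It satisfies (R3) because it has no fact $\mathit{diff}[x,x]$. Property 1 is immediate.

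For property 2, the only successor of $c_0$ is $c_0$, and its only mark is $c_0$. A $w$-path from a copy of $\gamma_i$ stays within levels $0,\dots,N+h$, so by (a) it follows the run of $A$ on $w$. If $w\in L_i$, it ends in a copy of an accepting configuration. By (c), the only mark of that copy is $c_0$. ∎

### 3.3 A bounded number of inequalities

We first show that containment holds when there is no small transversal. The proof must deal with arbitrary solutions, which may identify many values, and with arbitrary inequalities, guarded or not. The $k+1$ copies of each configuration serve this purpose.

**Lemma 5.** *Let $0\le d\le k$. If no transversal has at most $d$ words, then $M\subseteq_{\mathsf{UCQ}_d}M'_N$.*

*Proof.* Let $q\in\mathsf{UCQ}_d$ and $\bar t\in\mathrm{cert}(q,I,M)$, and let $J'$ be a solution for $I$ under $M'_N$. We build a solution $J$ under $M$, finite whenever $J'$ is, and transfer a match of $q$ from $J$ to $J'$.

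*Construction of $J$.* For each $\mathit{src}(\bar c)\in I$, choose $b$ with $\mathrm{Gate}(b)\subseteq J'$. We define a solution $J_{\bar c}$ for this fact under $M$ by the first case that applies.

*Case 1: $b\ne c_0$.* Put $J_{\bar c}=\mathrm{Gate}(b)$. None of (L1)–(L3) applies to it.

*Case 2: $\mathrm{Full}\subseteq J'$ for the parameters $\bar c$.* Put $J_{\bar c}=\mathrm{Full}$. All TGDs of $M$ are satisfied by sending their existential variables to $c_0$.

*Case 3: otherwise.* Now $b=c_0$, so we can take tuples $\ell_n$ as in Lemma 3. By (R3), $J'$ has no fact $\mathit{diff}[x,x]$ with these parameters. Hence $c_0,\dots,c_k$ are distinct, and each set $\mathrm{Cop}(\gamma)$ has $k+1$ elements.

If $J'$ is infinite, put $A^*=A$. If $J'$ is finite, choose $N<m<m'$ with $\ell_m=\ell_{m'}$, and let $A^*$ be the following finite variant of $A$. Its counter ranges over $0,\dots,m'-1$. An increment at $m'-1$ leads to $m$, and a decrement at $m$ leads to $m'-1$. All other moves are unchanged. In both situations $A^*$ has two properties.

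- **(P1)** If $A^*$ moves from $\gamma$ to $\gamma'$ on $a$, then $J'$ has an $a$-edge from every element of $\mathrm{Cop}(\gamma)$ to every element of $\mathrm{Cop}(\gamma')$.
- **(P2)** Every word accepted by $A^*$ from $\gamma_i$ belongs to $L_i$.

Property (P1) follows from (a). For the two modified moves, use $\ell_m=\ell_{m'}$ together with $\mathrm{Lev}_+(\ell_{m'-2},\ell_{m'-1},\ell_{m'})$ and $\mathrm{Lev}_+(\ell_{m'-1},\ell_{m'},\ell_{m'+1})$, respectively. For (P2), a run of the finite variant that reaches the value $m$ never goes below $m$ again, and so cannot accept. Every other run from $\gamma_i$ is a run of $A$.

For $w\in\Gamma^*$, let $\pi(w)$ be the tuple of the $k+1$ configurations that $A^*$ reaches on $w$ from $\gamma_1,\dots,\gamma_{k+1}$. For each tuple $\pi$ of this form, take two fresh nulls $x_\pi,v_\pi$, used for this source fact only. Let $J_{\bar c}$ consist of $\mathrm{Gate}(c_0)$, the fact $\mathit{root}[x_{\pi(\varepsilon)}]$, and the facts
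$$\mathit{edge}_a[x_{\pi(w)},x_{\pi(wa)}],\qquad \mathit{test}[x_{\pi(w)},v_{\pi(w)}],\qquad \mathit{mark}[x_{\pi(w)},v_{\pi(w)}]$$
for all $w\in\Gamma^*$ and $a\in\Gamma$. This instance satisfies (L1) and (L2), and (L3) does not apply to it. It is finite if $J'$ is.

By Lemma 1, $J=\bigcup_{\bar c}J_{\bar c}$ is a solution for $I$ under $M$. Every fact of $J$ without a fresh null belongs to $J'$.

*Transfer of a match.* Some disjunct of $q$ has a match $\mu$ in $J$ with answer $\bar t$. Its inequalities determine at most $d$ pairs of distinct values of $J$. It suffices to find a homomorphism $g:J\to J'$ that moves only fresh nulls and keeps these pairs distinct, since $g\circ\mu$ is then a match in $J'$ with answer $\bar t$.

From each pair containing a fresh null, *select* one fresh null. At most $d$ nulls are selected.

Consider a source fact in Case 3. There is an index $i$ such that the $i$-th component $\pi_i$ is non-accepting for every selected null $v_\pi$ of $J_{\bar c}$. Otherwise, choose for each such null a word $w$ with $\pi(w)=\pi$. By (P2), these at most $d$ words would form a transversal.

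Using this index $i$, give each fresh null of $J_{\bar c}$ a list of permitted images:

- for $x_\pi$, the set $\mathrm{Cop}(\pi_i)$;
- for $v_\pi$, the set $\{c_0,\dots,c_k\}$ if $\pi_i$ is non-accepting, and $\{c_0\}$ otherwise.

By $\mathrm{Init}$, (P1) and (c), every choice from these lists defines a homomorphism into $J'$. Every selected null has a list of $k+1$ values.

Choose the images of the unselected fresh nulls arbitrarily from their lists. Then treat the selected nulls one at a time. Each occurs in at most $d\le k$ pairs, so it can be given an image different from all images already assigned to its partners. A pair with a fresh null is thereby separated when its last member is treated. The other pairs are fixed by $g$. ∎

**Lemma 6.** *If $N\in H$, then $M\not\subseteq_{\mathsf{GCQ}_k}M'_N$.*

*Proof.* Take a transversal $w_1,\dots,w_k$, by Lemma 2. Its words are nonempty. Let $\mathrm{path}_w(X,X')$ be the conjunction of edge atoms describing a $w$-path from $X$ to $X'$, with new intermediate variables. Let $q$ have answer variables $\bar C$ and body
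$$\mathit{root}[X]\ \wedge\ \bigwedge_{i=1}^k\big(\mathrm{path}_{w_i}(X,X_i)\wedge\mathit{mark}[X_i,V_i]\wedge V_i\ne C_0\big).$$
The inequalities are guarded, since $C_0$ is a parameter of each $\mathit{mark}$ atom.

A solution for $I_0$ under $M$ contains some $\mathrm{Gate}(b)$. If $b\ne c_0$, we match $q$ by sending all path variables to $c_0$ and all $V_i$ to $b$. If $b=c_0$, then (L1) and (L2) give a root and, for each $i$, a $w_i$-path from it to some $x_i$ with facts $\mathit{test}[x_i,v_i]$ and $\mathit{mark}[x_i,v_i]$. Either $v_i\ne c_0$, or (L3) gives $\mathit{mark}[x_i,c_1]$. Thus $\bar c\in\mathrm{cert}(q,I_0,M)$.

Now take $J_h$ from Lemma 4, with $h\ge\max_i|w_i|$. A match with answer $\bar c$ would send $X$ to $c_0$ or to a copy of some $\gamma_j$. In the latter case some $w_i$ belongs to $L_j$. In both cases, property 2 forces some $V_i$ to take the value $c_0$, which is impossible. ∎

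This gives our main result.

**Theorem 1.** *For every $k\ge1$ there are a LAV mapping $M$ and a computable sequence of LAV mappings $M'_N$ over the same schemas such that, for all $N$:*

1. *$M$ and $M'_N$ have the same finite chase on every source instance;*
2. *$M\subseteq_{\mathsf{UCQ}_{k-1}}M'_N$;*
3. *for every class $\mathcal L$ with $\mathsf{GCQ}_k\subseteq\mathcal L\subseteq\mathsf{UCQ}_k$, we have $M\subseteq_{\mathcal L}M'_N$ if and only if $N\notin H$.*

*In particular, $\mathcal L$-containment is undecidable for every such class.*

*Proof.* Item 1 was shown in Section 3.2. Item 2 follows from Lemmas 2 and 5 with $d=k-1$. Item 3 follows from Lemmas 2 and 5 with $d=k$, together with Lemma 6. ∎

Taking $N\in H$ also shows that every additional inequality gives a strictly finer notion of containment.

### 3.4 Queries without unions

We now remove the bound on the number of inequalities. A query without unions that has a certain answer cannot mention a predicate that is empty in some solution. Such a predicate is therefore hidden, although no restriction on queries is declared. We use it to follow two runs of $A$ at once. The idea of keeping two positions together in a hidden atom is borrowed from [8].

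Take $k=1$, and let $M''_N$ be $M'_N$ with the following additional target TGD $\tau$, which does not depend on $N$:
$$\begin{aligned}\mathit{hid}[X,X']\to\exists V,V',(X_a,X'_a)_{a\in\Gamma}\ \ &\mathit{mark}[X,V],\ \mathit{mark}[X',V'],\ \mathit{link}[V,V'],\ \mathit{diff}[V,V'],\\ &\textstyle\bigwedge_a\big(\mathit{edge}_a[X,X_a],\ \mathit{edge}_a[X',X'_a],\ \mathit{hid}[X_a,X'_a]\big).\end{aligned}$$
The chase is unchanged, since it contains no $\mathit{hid}$ fact.

**Theorem 2.** *Let $\mathsf{GCQ}_1\subseteq\mathcal L\subseteq\mathsf{CQ}_\infty$. Then $M'_N$ and $M''_N$ are $\mathcal L$-equivalent if and only if $N\notin H$. Hence $\mathcal L$-containment and $\mathcal L$-equivalence are undecidable, even for LAV mappings that differ by one fixed target TGD and have the same finite chase on every source instance.*

*Proof.* Every solution under $M''_N$ is a solution under $M'_N$, so $M'_N\subseteq_{\mathcal L}M''_N$ always holds. We consider the converse containment.

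*(If).* Let $N\notin H$, $q\in\mathsf{CQ}_\infty$ and $\bar t\in\mathrm{cert}(q,I,M''_N)$. The target part of the chase of $I$ is a finite solution without $\mathit{hid}$ facts, so $q$ does not mention $\mathit{hid}$.

Let $J'$ be a solution for $I$ under $M'_N$. For every tuple $\bar c$ of values with $\mathit{gate}[c_0]\in J'$, take levels as in Lemma 3. Let $y_i^w$ be copy number $0$ of the configuration that $A$ reaches from $\gamma_i$ on $w$. Obtain $J$ from $J'$ by deleting all $\mathit{hid}$ facts, and then adding $\mathit{hid}[y_1^w,y_2^w]$ for all such $\bar c$ and all $w\in\Gamma^*$. No new value is introduced, so $J$ is finite if $J'$ is.

The only TGD of $M'_N$ that mentions $\mathit{hid}$ is (R1), and it remains satisfied because of the facts added for $w=\varepsilon$.

To check $\tau$, consider a fact $\mathit{hid}[y_1^w,y_2^w]$. Since $L_1\cap L_2=\emptyset$, one of the two configurations is non-accepting. By (c), its copy has the mark $c_1$, while the other copy has the mark $c_0$. These two values are witnesses for $V,V'$, with the $\mathit{link}$ and $\mathit{diff}$ facts supplied by $\mathrm{Init}$. By (a), the values $y_1^{wa},y_2^{wa}$ are witnesses for $X_a,X'_a$.

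Thus $J$ is a solution under $M''_N$, and $\bar t\in q(J)=q(J')$.

*(Only if).* Let $N\in H$, and take $w\in L_1\cap L_2$. Let $q\in\mathsf{GCQ}_1$ have answer variables $\bar C$ and body
$$\mathit{pair}[X,X'],\ \mathrm{path}_w(X,Y),\ \mathrm{path}_w(X',Y'),\ \mathit{mark}[Y,V],\ \mathit{mark}[Y',V'],\ \mathit{link}[V,V'],\ V\ne V'.$$
A solution for $I_0$ under $M''_N$ contains some $\mathrm{Gate}(b)$. If $b\ne c_0$, send $V'$ to $b$ and all other existential variables to $c_0$.

If $b=c_0$, then (R1) and repeated use of $\tau$ give a match of all atoms of $q$, together with a fact $\mathit{diff}[v,v']$ on the values of $V,V'$. If $v\ne v'$, we are done. Otherwise the solution contains $\mathrm{Full}$ by (R3), and we send $V'$ to $c_1$ and all other existential variables to $c_0$. Hence $\bar c\in\mathrm{cert}(q,I_0,M''_N)$.

In the solution $J_{|w|}$ of Lemma 4, on the other hand, every match of the atoms of $q$ sends both $V$ and $V'$ to $c_0$. So $\bar c\notin\mathrm{cert}(q,I_0,M'_N)$. ∎

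### 3.5 A test for unions with arbitrarily many inequalities

Theorem 1 bounds the number of inequalities, and Theorem 2 excludes unions. We now show that the two restrictions cannot be dropped together. Dummy instances again suffice for the test, and no assumption on the chase is needed.

**Theorem 3.** *For LAV mappings $M=(\mathbf S,\mathbf T,\Sigma_{st},\Sigma_t)$ and $M'=(\mathbf S,\mathbf T,\Sigma'_{st},\Sigma'_t)$, the following are equivalent.*

1. *$M\subseteq_{\mathsf{UCQ}_\infty}M'$ under the finite semantics.*
2. *$M\subseteq_{\mathsf{UCQ}_\infty}M'$ under the unrestricted semantics.*
3. *For every source instance $I$, every finite solution for $I$ under $M'$ contains a solution for $I$ under $M$.*
4. *Condition 3 holds for the dummy instances of $M$.*

*These conditions are decidable in doubly exponential time.*

*Proof.* Write each $\sigma\in\Sigma_t$ as $r(\bar X)\wedge E_\sigma\to\exists\bar Y\,\psi_\sigma$. Here $\bar X$ has no repetitions, and $E_\sigma$ is a conjunction of equalities recording the repetitions of the original body. For a family $\theta=(\theta_r)_{r\in\mathbf T}$ of formulas, let $\psi[\theta]$ result from $\psi$ by replacing each atom $r(\bar U)$ with $\theta_r(\bar U)$. Define
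$$\theta^0_r=r(\bar X),\qquad \theta^{n+1}_r=r(\bar X)\wedge\bigwedge_{\sigma}\big(\neg E_\sigma\vee\exists\bar Y\,\psi_\sigma[\theta^n]\big),$$
where $\sigma$ ranges over the TGDs of $\Sigma_t$ with body predicate $r$. By induction, $\theta_r^{n+1}$ implies $\theta_r^n$.

For a target instance $J$, let $J^{n}$ be the set of facts $r(\bar a)$ with $J\models\theta_r^n(\bar a)$. Thus $J^{n+1}$ keeps the facts whose TGDs all have witnesses in $J^n$. By induction, each $J^n$ includes every subinstance of $J$ that satisfies $\Sigma_t$. If $J$ is finite, the sequence stabilises at the largest such subinstance, which we call $J^\infty$.

For $\sigma\in\Sigma_{st}$ with body $\beta_\sigma$ and head $\exists\bar Y\,\psi_\sigma$, put $q^n_\sigma=\exists\bar Y\,\psi_\sigma[\theta^n]$. Each $\neg E_\sigma$ above is a disjunction of inequalities guarded by $r(\bar X)$. Distributing the connectives therefore turns $q_\sigma^n$ into a query in $\mathsf{UCQ}_\infty$ that also belongs to GNFO.

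*(1 or 2 implies 3).* Every solution $J$ for $I$ under $M$ has $J^n=J$. Hence each match of $\beta_\sigma$ in $I$ gives a certain answer to $q_\sigma^n$ under $M$, for every $n$. By containment, these answers hold in every finite solution $J'$ under $M'$. Taking $n$ large shows that $(J')^\infty$ is a solution for $I$ under $M$.

*(3 implies 1).* Queries in $\mathsf{UCQ}_\infty$ keep their answers when facts are added.

*(3 implies 2).* For $\sigma\in\Sigma_{st}$ and $n\ge0$, consider the GNFO sentence
$$\textstyle\bigwedge\Sigma'_{st}\ \wedge\ \bigwedge\Sigma'_t\ \wedge\ \exists\bar X\,(\beta_\sigma\wedge\neg q^n_\sigma).$$
A finite model, with its elements read as constants, would be a source instance together with a finite solution under $M'$ containing no solution under $M$. So there is no finite model, and by (F1) there is no model at all.

Let $J'$ be any solution for $I$ under $M'$, and let $\mathfrak B$ be an $\omega$-saturated elementary extension of $I\cup J'$. Then $\mathfrak B$ satisfies $\forall\bar X(\beta_\sigma\to q_\sigma^n)$ for all $\sigma\in\Sigma_{st}$ and all $n$. Let $K$ be the set of target facts $r(\bar a)$ of $\mathfrak B$ that satisfy $\theta^n_r$ for all $n$.

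Suppose that a fact of $I\cup K$ matches the body of a TGD $\sigma$ of $M$. For each $n$, the formula $\psi_\sigma[\theta^n]$ has witnesses in $\mathfrak B$. These formulas become stronger as $n$ grows, so saturation gives one tuple of witnesses for all $n$. The resulting head facts belong to $K$.

Starting from $I$ and repeatedly choosing such witnesses, we obtain a countable solution under $M$ inside $K$, where new elements are read as nulls. Every certain answer under $M$ to a query in $\mathsf{UCQ}_\infty$ therefore holds in $\mathfrak B$, and hence in $J'$.

*(3 is equivalent to 4).* Condition 4 is a special case of condition 3. Conversely, a finite solution $J'$ for $I$ under $M'$ is a solution for each single fact of $I$. Each such fact is either a dummy instance up to renaming, or has the empty solution under $M$. So $J'$ contains a solution under $M$ for each fact, and Lemma 1 applies.

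*Decidability.* Introduce fixed-point variables $B_r$ for $r\in\mathbf T$, and put $\xi_r(\bar X)=r(\bar X)\wedge\neg B_r(\bar X)$. Consider the system
$$B_r(\bar X)\ \leftarrow\ r(\bar X)\wedge\bigvee_\sigma\big(E_\sigma\wedge r(\bar X)\wedge\neg\exists\bar Y\,\psi_\sigma[\xi]\big),$$
where $\sigma$ again ranges over the TGDs of $\Sigma_t$ with body predicate $r$. All negations are guarded, and the variables $B_r$ occur positively. On a finite instance $J$, the $n$-th stage of this system is $J\setminus J^n$. At the least fixed point, the formulas $\xi_r$ therefore define $J^\infty$.

With this reading of $\xi$, condition 3 fails exactly when the GNFP sentence
$$\textstyle\bigwedge\Sigma'_{st}\ \wedge\ \bigwedge\Sigma'_t\ \wedge\ \bigvee_{\sigma\in\Sigma_{st}}\exists\bar X\,\big(\beta_\sigma\wedge\neg\exists\bar Y\,\psi_\sigma[\xi]\big)$$
has a finite model. The sentence has polynomial size, so (F2) gives the bound. ∎

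The same proof shows that our lower bounds need repeated variables in the left-hand mapping.

**Corollary 1.** *Let $M,M'$ be LAV mappings such that no target TGD of $M$ repeats a variable in its body. Then $M\subseteq_{\mathcal L}M'$ is the same decidable condition for all classes $\mathcal L$ with $\mathsf{CQ}_0\subseteq\mathcal L\subseteq\mathsf{UCQ}_\infty$.*

*Proof.* All $E_\sigma$ are empty, so the queries $q_\sigma^n$ belong to $\mathsf{CQ}_0$. Hence $\mathsf{CQ}_0$-containment already implies condition 3 of Theorem 3, and thus $\mathsf{UCQ}_\infty$-containment. ∎

## 4 Conclusions and Open Problems

We have shown that the decidability result of [4] does not extend to conjunctive queries with any fixed positive number of inequalities, with or without unions. The obstacle is neither an infinite chase nor a large source instance. Our mappings have identical finite chases, and whenever containment fails in our reductions, it fails on a dummy instance. Their differences lie in solutions where a null takes the value of a constant and activates a body with a repeated variable.

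Without unions, undecidability persists for arbitrarily many inequalities and extends to equivalence. With unions and arbitrarily many inequalities, queries can describe every finite stage of the search for a subsolution, and containment becomes decidable.

Some questions remain open.

1. Is $\mathsf{UCQ}_k$-equivalence of LAV mappings decidable for fixed $k\ge1$? Theorem 1 concerns containment, and Theorem 2 does not allow unions.
2. Is $\mathsf{CQ}_k$-containment decidable when the target TGDs of both mappings are weakly acyclic? Our TGDs are recursive, although the chase never enters the recursion.
3. Do the lower bounds hold when every TGD has a single atom in its head, or when the arity is bounded independently of $k$?
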